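# STEER: Streaming Squares the Speedup of Periodic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed bandwidth budget can be spent on a few full synchronizations, as in FedAvg, or on a steady stream of small messages, as in SPARTA. The authors of SPARTA prove the same rate for both methods and conclude that the schedule does not matter. We show that for optimal algorithms it matters quadratically. Consider a long run of stochastic optimization on a smooth convex objective in high dimension $D$, with gradient noise spread evenly over directions. With $R$ periodic synchronizations of unlimited size, no number of workers achieves a speedup above $O(R)$ over a single worker. We give an algorithm, STEER, in which each worker streams $RD$ bits in each direction, and which reaches speedup $R^2/\mathrm{polylog}\,R$ on $R^3$ workers. We also prove that no protocol with this bandwidth exceeds $O(R^2)$. None of these speedups depends on the length of the run or on the smoothness constant.

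## 1. Introduction

When a model is trained over slow links, the number of useful workers is limited by how much each one can send and receive. FedAvg (McMahan et al., 2017) and DiLoCo (Douillard et al., 2023) spend this budget in bursts: workers train alone and occasionally exchange whole models.

SPARTA (Anonymous) spends the same budget continuously. It averages a few coordinates per step, so its replicas are never identical. Its authors show that it obeys the same convergence bound as FedAvg. From this they infer that the schedule of communication does not affect the rate, and they argue against outer optimizers.

Their theorem compares upper bounds for two particular algorithms. We study the question behind it: *how much parallel speedup can a given bandwidth buy, and does the answer depend on the schedule?* With enough workers, we find that the best speedup from $R$ models' worth of streamed traffic is $R^2$, up to logarithms. The best speedup from $R$ periodic synchronizations is at most of order $R$.

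The algorithm keeps SPARTA's ensemble of unsynchronized replicas and adds a carefully damped outer momentum. Each replica already fluctuates because of its own gradient noise. We make the compression error statistically identical to that noise, so local SGD dissipates it at no further cost in communication.

Section 3 describes the algorithm. Section 4 states the upper and lower bounds, and Appendix A proves them.

## 2. Background

Let $f:\mathbb R^D\to\mathbb R$ be convex and $L$-smooth, with a minimizer $\theta^\star$ satisfying $\|\theta^\star\|\le B$. Each of $K$ workers may query one point $\theta$ in each of $T$ steps. It receives
$$g(\theta)=\nabla f(\theta)+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I/D),$$
with fresh noise. This is the noise model of SPARTA's weight-correlation theorem. We remove Gaussianity in Section 3.2. Local arithmetic and shared random seeds are free.

For an integer budget $R\ge1$ we compare two classes of protocols.

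- A **periodic** protocol has $R$ rounds of equal length. After each round, the workers share unlimited information.
- In a **streaming** protocol, each worker has a link to a coordinator. The link carries $b=RD/T$ bits per step in each direction, meaning $\lfloor bt\rfloor-\lfloor b(t-1)\rfloor$ bits at step $t$. The coordinator makes no queries.

The comparison favors periodic protocols, because a synchronization is charged only one bit per parameter. A protocol has **speedup** $S$ if, for every such $f$, its output satisfies
$$f(\hat\theta)-f(\theta^\star)\le \sigma B/\sqrt{ST}$$
with probability at least $2/3$. In a long run, SGD on one worker has constant speedup. We write $C,c$ for positive absolute constants and $\lesssim$ for inequality up to such a constant.

The closest earlier work is Woodworth et al. (2021), who determine the minimax rate of periodic protocols for arbitrary noise of bounded variance. For fixed $R$ and large $T$, their bound allows only constant speedup. Their hard oracle concentrates the noise in very few directions, so it does not apply here. Other work reduces the number of rounds using strong convexity (Spiridonoff et al., 2021), variance reduction (Dahan et al., 2026), or sample reuse under interpolation (Novoselov et al., 2026). Khaled et al. (2025) analyze outer momentum with full synchronization.

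Lee et al. (2022), Ajanthan et al. (2026) and Maziane et al. (2026) prove convergence results for particular sparse averaging methods. Philippenko and Dieuleveut (2021) and Gruntkowska et al. (2024) send differently compressed models to different workers, as we do. For nonconvex objectives and random sparsifiers, Tyurin (2025) shows that the downlink limits the benefit of adding workers. We know of no earlier tight bound on the speedup available from a fixed bandwidth in our setting.

We borrow several tools:

- Pulling noisy replicas toward a common point comes from elastic averaging (Zhang et al., 2015).
- Choosing that point by online learning follows Cutkosky (2019). Our damping resembles the negative momentum of Allen-Zhu (2017).
- Durmus et al. (2019) analyze Langevin algorithms as convex optimization of a free energy.
- Charging feedback by mutual information is an idea from thermodynamics (Sagawa and Ueda, 2010).
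- Our codes adapt Alistarh et al. (2017) and Harsha et al. (2010).
- Our lower bound modifies the randomly rotated chains used by Woodworth et al. (2021).

## 3. STEER

### 3.1. The STEER Algorithm

STEER stands for *Streamed Targets for Ensembles of Exchangeable Replicas*. It divides training into $n$ windows of $H$ local steps. During window $r$, each worker runs SGD while being pulled weakly toward a noisy copy of a target $z_r$. It then reports a random fraction $p$ of the coordinates of its extrapolated model. The coordinator averages the reports and moves the target. No replica is ever reset.

With $n$ windows the speedup is about $n$. With enough workers, an average message needs only about $D/\sqrt n$ bits. A budget of $RD$ bits therefore pays for $n\approx R^2$ windows.

**Parameters.** Let $n$ exceed a large absolute constant. Let $\alpha$ be a small and $C_1$ a large absolute constant, and assume $K\ge C_1n$. Set
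$$\Lambda=\ln n,\quad \rho=\frac{2\Lambda}n,\quad H=\Big\lfloor\frac T{4n}\Big\rfloor,\quad a=1-(1-\rho)^{1/H},\quad \eta=\frac{a\sqrt H B}{\sigma},$$
$$\beta=\sqrt{\Lambda/n},\qquad \alpha_r=\alpha(1-\rho)^{n-r},\qquad p=C_1n/K.$$
Let $\Pi$ denote projection onto the ball of radius $2B$ about the origin.

**Algorithm 1: STEER**

1. Set $z_1=c_0=c_1=0$, and $\theta_k=\hat c_k=0$ for every worker $k$. In each window, each worker draws fresh private vectors $G_1,\dots,G_H\sim\mathcal N(0,HB^2I/D)$, with average $\bar G$.
2. *Window 0.* For $i=1,\dots,H$, set $\theta_k\leftarrow\theta_k+aG_i$ and then $\theta_k\leftarrow\theta_k-\eta g(\theta_k)$. Call the result $\theta_k^0$.
3. For $r=1,\dots,n$:
   - **Downlink.** Deliver $\hat z_k\sim\mathcal N(z_r,B^2I/D)$, independently for each $k$, coded relative to $\hat c_k$ (Lemma A.8). Both ends set $\hat c_k\leftarrow(1-\beta)\hat c_k+\beta\hat z_k$.
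   - **Local steps.** For $i=1,\dots,H$, set
   $$\theta_k\leftarrow(1-a)\theta_k+a(\hat z_k+G_i-\bar G),\qquad\text{then}\qquad\theta_k\leftarrow\theta_k-\eta g(\theta_k).$$
   Call the result $\theta_k^r$.
   - **Uplink.** Send a sparse unbiased estimate $\tilde y_k$ of $y_k=(\theta_k^r-(1-\rho)\theta_k^{r-1})/\rho$ (Lemma A.7).
   - **Target.** The coordinator draws $\omega_r\sim\mathcal N(0,\rho B^2I/D)$ and sets
   $$\hat d_r=\frac1K\sum_k\tilde y_k+\omega_r-z_r,\qquad z_{r+1}=\Pi\Big(\frac{z_r+\beta c_r+\alpha_r\hat d_r}{1+\beta}\Big),\qquad c_{r+1}=(1-\beta)c_r+\beta z_{r+1}.$$
4. Worker 1 takes $H$ plain SGD steps from $\theta_1^n$ and outputs the average $\hat\theta$ of the resulting iterates.

Workers wait while messages are in transit. The waiting time counts toward $T$.

**Compression Error as Gradient Noise.** The error in $\hat z_k$ has norm about $B$, which is as large as the target itself. However, the $H$ vectors
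$$\zeta_i=\hat z_k-z_r+G_i-\bar G$$
are independent with law $\mathcal N(0,HB^2I/D)$. Hence $a\zeta_i$ has the same law as $\eta\xi$. Compression only doubles the noise variance that a replica already experiences.

**Predictable Targets.** The term $\beta c_r$ keeps the target close to its own moving average. Each worker estimates that average from the messages it has already received. Only a small correction needs to be sent, and it may arrive with a large error. This is why messages are short.

### 3.2. STEER Extensions

#### 3.2.1. Non-Gaussian Noise

Call centered noise *spread* if, at every query point and for every unit vector $v$,
$$\mathbb E\langle\xi,v\rangle^2\le\sigma^2/D,\qquad \mathbb E\langle\xi,v\rangle^4\le\kappa\sigma^4/D^2,$$
where $\kappa\ge3$. Its law may be unknown and may depend on the point. The first condition resembles SPARTA's per-coordinate bound, but is imposed in every direction. A worker can make spread noise nearly isotropic Gaussian without communicating (Lemma A.9).

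#### 3.2.2. Delayed Communication

There are only $2n$ successive transmissions, and the proof of Theorem 4.1 leaves $T/4$ steps unused. A latency of up to $T/(8n)$ steps per message therefore leaves the guarantee unchanged.

## 4. Results

### 4.1. Speedup of STEER

**Theorem 4.1.** *Let $S=\min\{R^2,\sqrt{RK},K\}$. Suppose that $D\ge CR\log(2KD)$ and $T\ge CS^7(1+L^2B^2/\sigma^2)$. There is a streaming protocol with budget $R$ such that, with probability at least $2/3$,*
$$f(\hat\theta)-f(\theta^\star)\lesssim\log^{5/2}(2S)\,\frac{\sigma B}{\sqrt{ST}}.$$
*The same holds for spread noise once $T$ exceeds a polynomial in $S,D,\kappa$ and $LB/\sigma$.*

### 4.2. Limits of Both Schedules

**Theorem 4.2.** *Suppose that $D\ge CR^5\log(2KT)$ and $T\ge CR^5(1+\sigma^2/(LB)^2)$. Every streaming protocol with budget $R$ has speedup $O(\min\{R^2,K\})$. Every periodic protocol with budget $R$ has speedup $O(\min\{R,K\})$.*

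The theorem covers arbitrary randomized queries and arbitrary encodings. The streaming bound holds even if the uplink is unlimited. Gaussian noise is spread, so both bounds also hold for the class of spread noise.

### 4.3. Comparison at Equal Bandwidth

| Workers | Periodic: at most | Streaming: achieved | Streaming: at most |
|---|---|---|---|
| $K\le R$ | $K$ | $K$ | $K$ |
| $R<K<R^3$ | $R$ | $\sqrt{RK}$ | $\min\{R^2,K\}$ |
| $K\ge R^3$ | $R$ | $R^2$ | $R^2$ |

*Table 1. Speedup under the hypotheses of both theorems. Constants and a factor $\log^5(2S)$ in the achieved speedup are omitted.*

Streaming wins as soon as $K/R$ exceeds a polylogarithm of $R$. With enough workers, a speedup of $S$ requires $\Omega(S)$ periodic synchronizations, whereas $\tilde\Theta(\sqrt S)$ models' worth of streamed traffic is necessary and sufficient.

## 5. Conclusion

The schedule of communication changes the optimal rate. With enough workers, streaming squares the speedup available from periodic communication, and no encoding does better. This is consistent with SPARTA's convergence theorem, but it shows that the equivalence found there does not extend to the best algorithms for each schedule.

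Our result concerns convex objectives shared by all workers, spread noise, and long runs. STEER needs a coordinator that sends a different message to each worker. We have not optimized the required run length or tested the method.

Three questions remain: (1) the optimal speedup for $R<K<R^3$, (2) whether any gain is possible with AllReduce alone, and (3) what survives when the noise is concentrated in a few directions.

## References

Ajanthan, T., et al. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442, 2026.

Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Second edition, Birkhäuser, 2008.

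Anonymous. SPARTA: Sparse parameter averaging for reduced-bandwidth training. Manuscript.

Bonis, T. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields*, 2020.

Cutkosky, A. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

Dahan, T., Hamoud, B., Reshef, R., Jaggi, M., and Levy, K. Y. Local MixVR: Breaking the communication-sample dependence in distributed learning. arXiv:2606.01128, 2026.

Douillard, A., et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.

Durmus, A., Majewski, S., and Miasojedow, B. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.

Gruntkowska, K., Tyurin, A., and Richtárik, P. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. *NeurIPS*, 2024.

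Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 2010.

Khaled, A., Kale, S., Douillard, A., Jin, C., Fergus, R., and Zaheer, M. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.

Lee, S., Sahu, A. K., He, C., and Avestimehr, S. Partial model averaging in federated learning: Performance guarantees and benefits. arXiv:2201.03789, 2022.

Maziane, Y., Mahran, A., Maranjyan, A., and Richtárik, P. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

McCann, R. J. A convexity principle for interacting gases. *Advances in Mathematics*, 1997.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

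Novoselov, K., Dorn, Y., Dvinskikh, D., and Gasnikov, A. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

Philippenko, C., and Dieuleveut, A. Preserved central model for faster bidirectional compression in distributed settings. *NeurIPS*, 2021.

Sagawa, T., and Ueda, M. Generalized Jarzynski equality under nonequilibrium feedback control. *Physical Review Letters*, 2010.

Spiridonoff, A., Olshevsky, A., and Paschalidis, I. C. Communication-efficient SGD: From Local SGD to one-shot averaging. *NeurIPS*, 2021.

Tyurin, A. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

Woodworth, B., Bullins, B., Shamir, O., and Srebro, N. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

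Zhang, S., Choromanska, A., and LeCun, Y. Deep learning with elastic averaging SGD. *NeurIPS*, 2015.

## A. Theoretical Analysis

### A.1. Convergence of STEER

Normalize $f(\theta^\star)=0$. We first study the *ideal run*, in which the downlink samples are exactly Gaussian and message lengths are unrestricted. We allow any centered gradient noise that satisfies, at every point,
$$W_2\big(\mathrm{law}(\xi),\mathcal N(0,\sigma^2I/D)\big)\le n^{-3/2}\sigma.\tag{1}$$
Here $W_2$ is the quadratic Wasserstein distance. In particular, $\mathbb E\|\xi\|^2\le4\sigma^2$.

**Theorem A.1 (Ideal run).** *If $T\ge8n^7(1+L^2B^2/\sigma^2)$, then*
$$\mathbb Ef(\hat\theta)\lesssim\frac{\Lambda^2\sigma B}{\sqrt{nT}},\qquad \sum_{r=1}^n\mathbb E\|z_{r+1}-c_r\|^2\lesssim B^2\sqrt{n\Lambda}.$$

We need some notation for the proof. Put $\tau=\eta\sigma^2$ and $\gamma=\eta\rho/a$. We have $1/n\le\rho\le1/2$, $\rho\le aH\le2\rho$, and $H\ge n^6L^2B^2/\sigma^2$. It follows that
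$$\tfrac12\eta H\le\gamma\le\eta H,\qquad \rho^2B^2\le\gamma\tau\le2\rho^2B^2,\qquad H\eta^2\sigma^2\le4\rho^2B^2,\qquad \eta L\Lambda\le\rho^4.\tag{2}$$

**Shadow replicas.** At each step, conditionally on the past and on the query, couple $\xi$ optimally with $\xi^\circ\sim\mathcal N(0,\sigma^2I/D)$. Using an independent Brownian bridge, construct a Brownian path $(w_s)_{0\le s\le\eta}$ with covariance $2\tau sI/D$ and endpoint $w_\eta=a\zeta_i-\eta\xi^\circ$. These paths are independent across workers and independent of the past.

The shadow $X_k$ of worker $k$ starts at zero. In each step it moves to $(1-a)X_k+az_r$ and then follows
$$dX_k=-\nabla f(X_k)\,ds+dw_s\tag{3}$$
for time $\eta$. In window 0, omit the pull and use $G_i$ in place of $\zeta_i$. The shadows use the targets of the algorithm and do not influence them.

Let $X^r=(X_1^r,\dots,X_K^r)$ be the shadows after window $r$, and let $\bar X^r$ be their average. On $\mathbb R^{KD}$ use the norm $\|X\|_K^2=K^{-1}\sum_k\|X_k\|^2$, and let $W$ be the corresponding quadratic Wasserstein distance. We identify a vector in $\mathbb R^D$ with $K$ copies of itself.

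**Free energy.** For a law $\mu$ on $\mathbb R^{KD}$ with finite second moment and differential entropy $h(\mu)$, define
$$\mathcal E(\mu)=\mathbb E_\mu\frac1K\sum_kf(X_k),\qquad\Phi(\mu)=\mathcal E(\mu)-\frac{\tau}{KD}h(\mu).$$
We use two published facts, both valid for convex $f$.

- **(F1)** If $(X,U)$ is an optimal coupling of $\mu$ and $\pi$, the law of $(1-a)X+aU$ has free energy at most $(1-a)\Phi(\mu)+a\Phi(\pi)$ (McCann, 1997).
- **(F2)** Let $\mu_s$ be obtained from $\mu$ by running (3) for time $s$ on all $K$ components. For every $\nu$ of finite free energy,
$$2s\big(\Phi(\mu_s)-\Phi(\nu)\big)\le W^2(\mu,\nu)-W^2(\mu_s,\nu).$$
This is the integrated evolution variational inequality for the Fokker–Planck flow (Ambrosio et al., 2008, Chapter 11).

Put $q=\rho B^2$. Among laws with $\mathbb E\|U-\theta^\star\|_K^2\le q$, the infimum of $\Phi$ is finite, because a Gaussian maximizes entropy. Fix such a law $\pi$ whose free energy is within $\tau$ of the infimum, and set $u=\mathbb E_\pi\bar U$. Then $\|u\|\le2B$ and $\mathbb E_\pi\|U-u\|_K^2\le q$.

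**Conditioning.** For the analysis only, let $O_r$ be $\bar X^r$ plus independent $\mathcal N(0,\rho^3B^2I/D)$ noise. Let $\mathcal T_r$ be the $\sigma$-field generated by $(\hat d_s,O_s)_{1\le s\le r}$. Then $z_r$ is $\mathcal T_{r-1}$-measurable.

Let $\mu_r$ and $\mu_r^-$ be the laws of $X^r$ given $\mathcal T_r$ and $\mathcal T_{r-1}$, respectively. Let $m_r$ and $m_r^-$ be the corresponding means of $\bar X^r$. We have
$$\mathbb E\|\bar X^r-m_r\|^2\le\rho^3B^2.\tag{4}$$
For $r\ge1$, this follows by comparing $m_r$ with the estimator $O_r$. For $r=0$, the shadows are independent. Itô's formula for two of them, with monotonicity of $\nabla f$, bounds the variance of each by $2\tau\eta H\le8\rho^2B^2$. Since $K\ge8/\rho$, (4) follows.

Finally, define
$$\Delta_r=\frac{2\gamma}{\rho^2}\big(\mathbb E\Phi(\mu_r)-\Phi(\pi)\big),\qquad E_r=\frac{2\gamma}{\rho^2}\mathbb E\,\mathcal E(\mu_r),\qquad P_r=\|z_r-u\|^2+\|c_r-u\|^2,$$
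$$d_r=\frac{m_r^--(1-\rho)m_{r-1}}\rho-z_r,\qquad V_r=\frac{\mathbb E\|\bar X^r-m_r^-\|^2}{\rho^2},\qquad\Xi_r=\mathbb E\|\hat d_r-d_r\|^2.$$

*Proof of Theorem A.1.* We combine Lemmas A.2–A.6 below, whose constants do not depend on $\alpha$ or $C_1$.

Multiply the recursion of Lemma A.3 by $\alpha_r$, noting that $(1-\rho)\alpha_r=\alpha_{r-1}$. Replace $d_r$ by $\hat d_r$ in the inner product using Lemma A.4. Then apply Lemma A.6 and $\mathbb E\|\hat d_r\|^2\le2\mathbb E\|d_r\|^2+2\Xi_r$. This gives
$$\begin{aligned}
&\alpha_r\Delta_r+\mathbb EP_{r+1}+\beta\,\mathbb E\|z_{r+1}-c_r\|^2-\alpha_{r-1}\Delta_{r-1}-\mathbb EP_r\\
&\qquad\le\alpha_r\Big[C\rho B^2-(1-2\alpha)\mathbb E\|d_r\|^2-\frac{V_r}2+2\alpha\Xi_r+\frac{2(\Xi_r+V_r)}{\rho K}\Big].
\end{aligned}$$
Insert the bound on $\Xi_r$ from Lemma A.4. Since $\rho K\ge C_1$, the coefficient of $V_r$ is negative when $\alpha$ is small and $C_1$ is large. Using $\alpha_r\le2\alpha_{r-1}$, the right side is at most
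$$C\alpha_r\rho B^2+\frac{CQ}{C_1n},\qquad\text{where } Q=\max_{0\le s\le n}\alpha_sE_s.$$
Smoothness and Lemma A.2 show that $Q$ is finite.

We have $\sum_r\alpha_r\rho\le\alpha$ and $P_1\le8B^2$. Also $\alpha_0\le n^{-2}\le\rho^2$, so $\alpha_0\Delta_0\le4B^2$. Summation gives, for every $0\le r\le n$,
$$\alpha_r\Delta_r+\beta\sum_{s=1}^{r}\mathbb E\|z_{s+1}-c_s\|^2\le CB^2+\frac{C}{C_1}Q.\tag{5}$$
Lemma A.5 now gives $Q\le C\Lambda B^2+(2C/C_1)Q$. Hence $Q\lesssim\Lambda B^2$ for large $C_1$. The same lemma gives $\Delta_n\ge-C\Lambda B^2$. Substituting both bounds in (5) proves the second claim, since $\Lambda/\beta=\sqrt{n\Lambda}$.

The workers are exchangeable, so $\mathbb Ef(X_1^n)=\rho^2E_n/(2\gamma)\lesssim\Lambda\tau$. For $\eta\le1/L$ and any $x$ determined before the step, an SGD step $\theta\mapsto\theta^+$ satisfies
$$\mathbb E[f(\theta^+)-f(x)]\le\frac{\mathbb E\|\theta-x\|^2-\mathbb E\|\theta^+-x\|^2}{2\eta}+\eta\,\mathbb E\|\xi\|^2.$$
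Average this over the final $H$ steps with $x=X_1^n$. Lemma A.2 and (2) yield
$$\mathbb Ef(\hat\theta)\lesssim\Lambda\tau+\frac{\rho^4B^2}{\eta H}\lesssim\Lambda\tau\lesssim\frac{\Lambda^2\sigma B}{\sqrt{nT}}.\qquad\square$$

**Lemma A.2 (Shadow accuracy).** *After every step of windows $0,\dots,n$, both $\mathbb E\|\theta_k-\theta^\star\|^2$ and $\mathbb E\|X_k-\theta^\star\|^2$ are at most $14B^2$. Moreover, $\mathbb E\|\theta_k-X_k\|^2\lesssim\rho^4B^2$.*

*Proof.* Drop the index $k$. Let $\theta'$ be the query point of a step and $\theta^+$ its result. We have $\|z_r-\theta^\star\|\le3B$ and $\eta^2\sigma^2\le aB^2$. Convexity of the squared norm and co-coercivity of $\nabla f$ give
$$\mathbb E\|\theta^+-\theta^\star\|^2\le(1-a)\mathbb E\|\theta-\theta^\star\|^2+14aB^2-\eta^2\mathbb E\|\nabla f(\theta')\|^2.$$
In window 0 the first two terms are replaced by $\mathbb E\|\theta-\theta^\star\|^2+5\eta^2\sigma^2$, and $5H\eta^2\sigma^2\le5B^2$. This proves the first bound. Itô's formula gives the second in the same way. Summing over all steps also gives
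$$\eta^2\sum\mathbb E\|\nabla f(\theta')\|^2\lesssim\Lambda B^2.$$

Within one step, define the interpolation
$$\theta_s=(1-a)\theta+az_r-\eta(\xi-\xi^\circ)-s\nabla f(\theta')+w_s,$$
omitting the pull in window 0. Then $\theta_\eta=\theta^+$. Let $X_s$ be the shadow during (3). Put $e_s=X_s-\theta_s$ and $v_s=\nabla f(X_s)-\nabla f(\theta')$. Pathwise, co-coercivity gives
$$\frac d{ds}\|e_s\|^2=-2\langle v_s,X_s-\theta'\rangle+2\langle v_s,\theta_s-\theta'\rangle\le\frac L2\|\theta_s-\theta'\|^2.$$
Here $\mathbb E\|\theta_s-\theta'\|^2\lesssim\eta^2\sigma^2+\eta^2\mathbb E\|\nabla f(\theta')\|^2$. Since $\xi-\xi^\circ$ is conditionally centered, $\mathbb E\|e_0\|^2$ exceeds the previous mean squared discrepancy by at most $\eta^2\sigma^2/n^3$. Summing over the $(n+1)H$ steps and using (2),
$$\mathbb E\|\theta-X\|^2\lesssim\rho^2B^2/n^2+\eta L\Lambda B^2\lesssim\rho^4B^2.\qquad\square$$

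**Lemma A.3 (One window).** *We have $\Delta_0\le4B^2/\rho^2$. For $r\ge1$,*
$$\Delta_r\le(1-\rho)\Delta_{r-1}-2\mathbb E\langle d_r,z_r-u\rangle-\mathbb E\|d_r\|^2-\frac{V_r}2+5\rho B^2+\frac{2(\Xi_r+V_r)}{\rho K}.$$

*Proof.* The first claim is (F2) with $s=\eta H$ and $\nu=\pi$, because $\mathbb E_\pi\|U\|_K^2\le4B^2$.

Condition on $\mathcal T_{r-1}$. Let $\mu^{(i)}$ be the law of the shadows after $i$ steps of window $r$. Let $m^{(i)}$ be the mean of their average, and let $s^{(i)}$ be the root mean squared distance of that average from $m^{(i)}$.

Couple $X\sim\mu^{(i-1)}$ optimally with $U\sim\pi$, and let $\nu$ be the law of $(1-a)X+aU$. After the pull, the shadows are at $(1-a)X+az_r$. The squared $W$-distance from their law to $\nu$ is at most
$$a^2\mathbb E\|z_r-U\|_K^2\le a^2(\|z_r-u\|^2+q).$$
Facts (F1) and (F2) therefore give
$$\Phi(\mu^{(i)})-\Phi(\pi)\le(1-a)\big(\Phi(\mu^{(i-1)})-\Phi(\pi)\big)+\frac{a^2(\|z_r-u\|^2+q)-W^2(\mu^{(i)},\nu)}{2\eta}.\tag{6}$$

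Taking the average of the $K$ components is $1$-Lipschitz for $\|\cdot\|_K$. Separating means and using the triangle inequality in $L^2$, we obtain
$$W^2(\mu^{(i)},\nu)\ge\|m^{(i)}-(1-a)m^{(i-1)}-au\|^2+\big(s^{(i)}-(1-a)s^{(i-1)}-a\sqrt q\big)_+^2.$$
Sum (6) with weights $(1-a)^{H-i}$, whose total is $\rho/a$. Apply Jensen's inequality to the two squared terms, whose arguments telescope. The result is
$$\begin{aligned}
\frac{2\gamma}{\rho^2}\big(\Phi(\mu_r^-)-\Phi(\pi)\big)\le{}&(1-\rho)\frac{2\gamma}{\rho^2}\big(\Phi(\mu_{r-1})-\Phi(\pi)\big)+\|z_r-u\|^2-\|z_r+d_r-u\|^2\\
&+q-\rho^{-2}\big(s^{(H)}-s^{(0)}-\rho\sqrt q\big)_+^2.
\end{aligned}$$
For $x,y\ge0$ we have $(x-y)_+^2\ge x^2/2-y^2$. By (4), the last line has expectation at most $5\rho B^2-V_r/2$.

It remains to condition on $(\hat d_r,O_r)$. This preserves the expectation of $\mathcal E$. It lowers the expected entropy by the mutual information $I_r=I(X^r;\hat d_r,O_r\mid\mathcal T_{r-1})$. Each of the two observations is a signal plus independent Gaussian noise. A channel with noise $\mathcal N(0,s^2I)$ conveys at most the total variance of its signal divided by $2s^2$. By data processing,
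$$I_r\le\frac{D(\Xi_r+V_r)}{2\rho B^2}.$$
The contribution to $\Delta_r$ is $2\gamma\tau I_r/(\rho^2KD)$, which is at most $2(\Xi_r+V_r)/(\rho K)$ by (2). Inductively, these bounds also show that all the free energies used are finite almost surely. $\square$

**Lemma A.4 (Estimation error).** *For $r\ge1$,*
$$|\mathbb E\langle\hat d_r-d_r,z_r-u\rangle|\lesssim\rho B^2,\qquad\Xi_r\lesssim V_r+\rho B^2+\frac{E_{r-1}}{C_1n}.$$

*Proof.* Write
$$\hat d_r-d_r=\frac{\bar X^r-m_r^-}\rho-\frac{1-\rho}\rho(\bar X^{r-1}-m_{r-1})+\frac1K\sum_k(\tilde y_k-y_k)+\omega_r+\varepsilon_r,$$
where $\varepsilon_r$ accounts for replacing replicas by shadows. Lemma A.2 gives $\mathbb E\|\varepsilon_r\|^2\lesssim\rho^2B^2$. Every other term is centered given $\mathcal T_{r-1}$. Since $\|z_r-u\|\le4B$, the first claim follows.

The encodings are independent given the $y_k$. Lemma A.7 and (4) give
$$\Xi_r\lesssim V_r+\rho B^2+\frac{\mathbb E\|y_1\|^2+B^2}{pK}.$$
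As $pK=C_1n$, it suffices to show that $\mathbb E\|y_1\|^2\lesssim B^2+E_{r-1}$.

Let $x=X_1^{r-1}$. A pull changes $\|X_1-x\|^2$ to at most $(1+1/H)\|X_1-x\|^2+2Ha^2\|z_r-x\|^2$. By Itô's formula, convexity and $f\ge0$, the diffusion adds at most $2\eta(f(x)+\tau)$ in conditional expectation. After $H$ steps, (2) gives
$$\mathbb E\|X_1^r-X_1^{r-1}\|^2\lesssim\rho^2B^2+\gamma\,\mathbb Ef(x)\lesssim\rho^2(B^2+E_{r-1}).$$
Now use $y_1=\theta_1^{r-1}+(\theta_1^r-\theta_1^{r-1})/\rho$ and Lemma A.2. $\square$

**Lemma A.5 (From free energy to loss).** *For $0\le r\le n$, we have $0\le E_r\le2\Delta_r+C\Lambda B^2$.*

*Proof.* Given a law $\mu$, let $M=\mathbb E_\mu\|X-\theta^\star\|_K^2$ and $t=(4+M/q)^{-1/2}\le1/2$. The law of $\theta^\star+t(X-\theta^\star)$ is a candidate in the definition of $\pi$. Its energy is at most $t\mathcal E(\mu)$, and its entropy is $h(\mu)+KD\ln t$. Hence
$$\Phi(\pi)-\tau\le\Phi(\mu)-\tfrac12\mathcal E(\mu)+\tfrac\tau2\ln(4+M/q).$$
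Take $\mu=\mu_r$ and average. Use Jensen's inequality with $\mathbb EM\le14B^2$, and then $2\gamma\tau/\rho^2\le4B^2$. $\square$

**Lemma A.6 (Damped target).** *Pathwise,*
$$-2\alpha_r\langle\hat d_r,z_r-u\rangle\le P_r-P_{r+1}+\alpha_r^2\|\hat d_r\|^2-\beta\|z_{r+1}-c_r\|^2.$$

*Proof.* The point $z_{r+1}$ minimizes
$$\phi(z)=-2\alpha_r\langle\hat d_r,z\rangle+\|z-z_r\|^2+\beta\|z-c_r\|^2$$
over a ball containing $u$. Thus $\phi(z_{r+1})+(1+\beta)\|z_{r+1}-u\|^2\le\phi(u)$. Add to this the two inequalities
$$\|c_{r+1}-u\|^2\le(1-\beta)\|c_r-u\|^2+\beta\|z_{r+1}-u\|^2,$$
$$2\alpha_r\langle\hat d_r,z_{r+1}-z_r\rangle\le\alpha_r^2\|\hat d_r\|^2+\|z_{r+1}-z_r\|^2.\qquad\square$$

### A.2. Bandwidth of STEER

*Proof of Theorem 4.1.* Take $n=\lfloor cS/\log(2S)\rfloor$ with $c$ small. If $n$ is below the absolute constant required in Section 3.1, then $S=O(1)$ and SGD on one worker suffices. Otherwise Theorem A.1 applies. Let $\lambda=\lceil C\log(2KD)\rceil$.

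*Uplink.* Reserve $4\lceil pD\rceil+\lambda$ bits per message. Lemma A.2 gives $\mathbb E\|y_k\|^2\lesssim n^2B^2$. By Lemma A.7, Markov's inequality and a union bound, all messages of the ideal run fit with probability at least $0.99$. Each worker sends $O(n^2D/K+n\lambda)$ bits.

*Downlink.* Apply Lemma A.8 to $v=\sqrt D(z_r-\hat c_k)/B$, where $\hat c_k$ has its value from before window $r$. The worker multiplies the result by $B/\sqrt D$ and adds $\hat c_k$. Pad the $K$ messages of a window to a common length, announced in a self-delimiting header.

In the ideal run, $\hat c_k-c_{r-1}$ is a moving average of independent downlink errors. It is therefore a centered isotropic Gaussian of total variance at most $\beta B^2$. The chi-squared tail bound gives
$$D\|\hat c_k-c_{r-1}\|^2/B^2\le\beta(2D+3\lambda)$$
for all $k$ and $r$, with probability at least $1-Kne^{-\lambda}\ge0.99$. By Theorem A.1 and Markov's inequality, with probability at least $0.9$ the total padded length is at most a constant times
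$$\frac D{B^2}\sum_{r=1}^n\|z_r-c_{r-1}\|^2+n\beta D+n\lambda\lesssim D\sqrt{n\Lambda}+n\lambda.$$

*Time.* Our choice of $n$ and the hypothesis on $D$ make the two totals sum to at most $RD/4$. Transmission then takes at most $T/4+2n$ steps. Computation takes $(n+2)H\le3T/8$ steps. Together they take at most $3T/4$. If a message overflows or time runs out, the protocol outputs zero.

*Error.* By Lemma A.8, the implemented downlink can be coupled to the ideal one so that they agree with probability at least $1-2KnDe^{-\lambda}\ge0.99$. By Markov's inequality, the ideal run has error $O(\Lambda^2\sigma B/\sqrt{nT})$ with probability at least $0.9$. All the events above hold together with probability greater than $2/3$. Substituting $n$ gives the stated bound.

For spread noise, apply Lemma A.9 with $m=\lceil C\kappa Dn^3\rceil$. This gives $\lfloor T/(3m)\rfloor$ queries to an oracle satisfying (1), with variance parameter $2\sigma^2/m$. The budget and the ratio $\sigma/\sqrt T$ change only by constants. The hypothesis of Theorem A.1 holds when $T\ge Cn^7m(1+mL^2B^2/\sigma^2)$. $\square$

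**Lemma A.7 (Sparse uplink).** *Every $y\in\mathbb R^D$ has a randomized encoding whose decoded value satisfies*
$$\mathbb E\tilde y=y,\qquad\mathbb E\|\tilde y-y\|^2\le(2\|y\|^2+B^2)/p.$$
*It uses at most $4\lceil pD\rceil+\lambda$ bits whenever $\|y\|\le2^{\lambda-1}B/\sqrt D$.*

*Proof.* Use a shared seed to choose a uniform set $\mathcal P$ of $\ell=\lceil pD\rceil$ coordinates. Let $e\ge0$ be the least integer for which $s=2^eB/\sqrt D$ satisfies $s\sqrt\ell\ge\|y_{\mathcal P}\|$. Round each selected entry without bias to an adjacent multiple of $s$. The decoder multiplies the result by $D/\ell$.

The rounding variance is at most $\ell s^2/4\le\|y_{\mathcal P}\|^2+\ell B^2/D$. Since $\mathbb E\|y_{\mathcal P}\|^2=\ell\|y\|^2/D$, the error bound follows. The rounded integers have absolute values summing to at most $2\ell$, so a signed unary code uses at most $4\ell$ bits. Sending $e$ in unary uses $e+1$ more. $\square$

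**Lemma A.8 (Gaussian downlink).** *Let $\lambda\ge\ln(8D)$. Using a shared seed and $O(\|v\|^2+\lambda)$ bits, a sender who knows $v\in\mathbb R^D$ can give a receiver a sample within total variation distance $2De^{-\lambda}$ of $\mathcal N(v,I)$.*

*Proof.* Cut the coordinates greedily into consecutive blocks. Each block is either a maximal run of squared norm at most $\lambda$, or one coordinate whose square exceeds $\lambda$. Two consecutive blocks have total squared norm above $\lambda$, so there are at most $2\|v\|^2/\lambda+1$ blocks. Send their boundaries. For each large coordinate $v_i$, send the nearest integer in $O(v_i^2)$ bits and subtract it. Every block now has a mean $v'$ with $\|v'\|^2\le\lambda$.

For each block, the seed supplies independent standard Gaussian proposals $Y_1,Y_2,\dots$. Let $J(Y)=\exp(\langle v',Y\rangle-\|v'\|^2/2)$ be the likelihood ratio. The sender accepts $Y_i$ with probability $\min\{1,e^{-2\lambda}J(Y_i)\}$ and transmits the first accepted index.

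Under $\mathcal N(v',I)$, the variable $\ln J$ has law $\mathcal N(\|v'\|^2/2,\|v'\|^2)$. It exceeds $2\lambda$ with probability at most $e^{-\lambda}$. Hence the accepted sample is within $e^{-\lambda}$ of the desired law, and each proposal is accepted with probability at least $e^{-2\lambda}/2$. Stopping after $\lceil e^{3\lambda}\rceil$ proposals adds at most $e^{-\lambda}$ to the error. Each index takes $O(\lambda)$ bits. Sum over the blocks, of which there are at most $D$. $\square$

**Lemma A.9 (Making the noise Gaussian).** *From $3m$ queries with spread noise at one point, a worker can form an unbiased gradient estimate whose noise has squared $W_2$-distance $O(\kappa D\sigma^2/m^2)$ from $\mathcal N(0,2\sigma^2I/(mD))$.*

*Proof.* Rescale so that $\sigma^2=D$. The noise covariance then satisfies $\Sigma\preceq I$. Let $\hat\Sigma$ be the average of $(g-g')(g-g')^\top/2$ over $m$ independent pairs of answers. Then $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\lesssim\kappa D^2/m$. Let $\hat A$ be the positive part of $2I-\hat\Sigma$, and let $A=2I-\Sigma$. Return the average of $m$ fresh answers plus $m^{-1/2}\hat A^{1/2}G$, where $G$ is standard Gaussian.

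Since $A\succeq I$ and projection onto the positive semidefinite cone is nonexpansive,
$$\|\hat A^{1/2}-A^{1/2}\|_F\le\|\hat A-A\|_F\le\|\hat\Sigma-\Sigma\|_F.$$
Replacing $\hat A$ by $A$ thus costs $O(\kappa D^2/m^2)$ in squared distance. After this replacement, the noise is distributed as $(\sqrt2/m)\sum_{i\le m}Y_i$. The $Y_i$ are independent copies of a centered vector $Y$ with identity covariance and directional fourth moments $O(\kappa)$.

For such vectors, Theorem 1 of Bonis (2020) states that
$$W_2\Big(\mathrm{law}\Big(m^{-1/2}\sum_iY_i\Big),\mathcal N(0,I)\Big)\le\frac{14D^{1/4}}{\sqrt m}\,\big\|\mathbb E[YY^\top\|Y\|^2]\big\|_F^{1/2}.$$
By Cauchy–Schwarz, the matrix on the right has operator norm $O(\kappa D)$, and hence Frobenius norm $O(\kappa D^{3/2})$. This contributes a further $O(\kappa D^2/m^2)$ to the squared distance of the noise. $\square$

### A.3. Lower Bounds

Both parts of Theorem 4.2 follow from one statement.

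**Theorem A.10 (Phased protocols).** *Let $N\ge2$, $m\in\{1,N\}$ and $d=\lfloor D/m\rfloor$. Consider a protocol with $N-1$ phases of at most $h$ steps. All information is shared after each phase. Within a phase, each worker receives at most $d/100$ bits on a fixed schedule, and these bits may depend on the entire history.*

*Suppose that $d\ge CN^4\log(KNh)$ and $h\ge CN^4\sigma^2/(LB)^2$. Then some admissible $f$ forces error at least*
$$\frac{c\,\sigma B\sqrt m}{N^{3/2}\sqrt h}$$
*with probability at least $0.9$.*

*Proof of Theorem 4.2.* For a streaming protocol, take $m=1$, $N=400R+1$ and $h=\lceil T/(N-1)\rceil$. A phase delivers at most $D/200+1\le D/100$ bits to each worker. The error is $\Omega(\sigma B/(R\sqrt T))$.

For a periodic protocol, take $m=N=R+1$ and $h=\lceil T/R\rceil$. The error is $\Omega(\sigma B/\sqrt{RT})$.

Finally, one worker with $KT$ queries can simulate any protocol. Taking $N=2$, $m=1$ and $h=KT$ gives error $\Omega(\sigma B/\sqrt{KT})$. $\square$

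The hard objective is a chain whose links are switched off by noise in the query. To activate the next link, a worker needs constant correlation with a hidden direction. This takes $\Omega(d)$ bits of information.

**Construction.** If $m=1$, let $\mathcal V_1=\dots=\mathcal V_N=\mathbb R^D$. If $m=N$, let them be mutually orthogonal subspaces of dimension $d$. Draw $v_j$ uniformly from the unit vectors of $\mathcal V_j$ that are orthogonal to $v_1,\dots,v_{j-1}$.

Let $\Pi_i$ be the projection onto $\mathcal V_i$, and let $\Pi_i^j$ be the projection onto $\mathcal V_i\cap\{v_1,\dots,v_j\}^\perp$. For $x\in\mathbb R^D$, write $x_i=\langle v_i,x\rangle$ for $i\ge1$, and set $x_0=6N$. With $\delta=1/(6N^2)$, define
$$r_i^j(x)=\min_{t\in\mathbb R^j}\bigg\{\sqrt{1+\Big\|\Pi_i\Big(x-\sum_{l\le j}t_lv_l\Big)\Big\|^2}+\delta\|t\|_1\bigg\},\qquad r_0^j=0.$$
Let $\psi(s)=\int_0^{s_+}\min\{t,1\}\,dt$. For $0\le j\le N$, set
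$$F_j(x)=2\sum_{i=1}^Nr_i^j(x)+\sum_{i=1}^j\psi\big(x_{i-1}-x_i-r_{i-1}^j(x)-r_i^j(x)\big).$$
The function $F_j$ depends only on $v_1,\dots,v_j$. Call $x$ *$j$-blind* if
$$|x_j|\le\tfrac12\|\Pi_j^jx\|\qquad\text{and}\qquad|x_l|\le\delta\|\Pi_l^jx\|\quad\text{for all }l>j.\tag{7}$$

*Proof of Theorem A.10.* We use Lemma A.11 below. First take the objective $F_N$ with noise level $\sigma_0=\Gamma\sqrt{200mh}$, where $\Gamma=8N/m$. Fix the random seeds of the protocol.

Define a *surrogate run* that uses the same oracle noises but answers with $\nabla F_j$ in phase $j$. Suppose that, for every $j$, all its queries in phase $j$ are $j$-blind. By Lemma A.11(d), it then coincides with the real run. We show that this is likely.

For a uniform unit vector $v$ in dimension $d'$ and a fixed unit vector $e$,
$$\Pr(|\langle v,e\rangle|>s)\le2e^{-d's^2/2}.\tag{8}$$
In every application below, $d'\ge d-N\ge d/2$.

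Given $v_1,\dots,v_j$, the surrogate queries of phase $j$ are independent of each later $v_l$. That vector is uniform on the unit sphere of the range of $\Pi_l^j$. By (8), the second condition in (7) fails somewhere with probability at most $2KN^2he^{-d\delta^2/4}$.

For the first condition, fix a phase $j$ and a worker. Condition on $v_1,\dots,v_{j-1}$ and on the surrogate history before the phase. The vector $v_j$ is still uniform. For each possible incoming bit string, consider the *isolated run* in which the worker is fed that fixed string. There are at most $2^{d/100}$ isolated runs, and one of them produces the worker's surrogate queries.

Compare an isolated run with the *null run* in which $\nabla F_{j-1}$ replaces $\nabla F_j$. Null queries are independent of $v_j$. The first condition in (7) fails exactly when $x_j^2>\|\Pi_j^{j-1}x\|^2/5$. By (8), it fails during the null run with probability at most $2he^{-d/20}$.

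For each $v_j$, the conditional means of the Gaussian answers in the two runs differ by at most $\Gamma$, by Lemma A.11(c). Conditioning one step at a time, the likelihood ratio has second moment under the null run at most
$$\exp(h\Gamma^2D/\sigma_0^2)\le e^{d/100}.$$
Cauchy–Schwarz and a union bound over strings bound this worker's failure probability by
$$2^{d/100}\sqrt{2h\,e^{-d/20}\,e^{d/100}}\le\sqrt{2h}\,e^{-d/100}.$$

The surrogate output is independent of $v_N$ given the earlier vectors. It is therefore $N$-blind except with probability $2e^{-d/20}$. Sum all failure probabilities over workers and phases. By the hypothesis on $d$, the total is at most $0.1$. Outside these events, Lemma A.11(b) gives error at least $N$. Averaging over the seeds and the vectors $v_j$ yields one fixed objective with this property.

Finally, put $s_0=B/(6N^{3/2})$ and
$$f(x)=\frac{\sigma s_0}{\sigma_0}F_N(x/s_0).$$
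Its oracle with noise level $\sigma$ is a rescaling of the oracle above, and it has a minimizer of norm at most $B$. Its smoothness constant is at most $15N\sigma/(\sigma_0s_0)\lesssim\sigma N^2/(B\sqrt h)$, which is at most $L$ by hypothesis. The error becomes $N\sigma s_0/\sigma_0$, as claimed. $\square$

**Lemma A.11 (Properties of the chain).**

*(a) $F_N$ is convex and $15N$-smooth, and has a minimizer of norm at most $6N^{3/2}$.*

*(b) If $x$ is $N$-blind, then $F_N(x)-\min F_N\ge N$.*

*(c) $\|\nabla F_j-\nabla F_{j-1}\|\le8N/m$ everywhere.*

*(d) If $x$ is $j$-blind, then $\nabla F_N(x)=\nabla F_j(x)$.*

*Proof.* For $i\ge1$, the function $r_i^j$ is an infimal convolution of $\sqrt{1+\|\Pi_i\cdot\|^2}$ with a convex function. It is therefore convex, $1$-Lipschitz and $1$-smooth. Its gradient is $e/\sqrt{1+\|e\|^2}$, where $e=\Pi_i(x-\sum_lt_lv_l)$ is the residual at a minimizer $t$. Also, $r_i^j(x)\ge\|e\|\ge\|\Pi_i^jx\|$.

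Put $s_i=r_{i-1}^N+r_i^N$. Then
$$F_N=r_N^N+\sum_{i=1}^N\big[s_i+\psi(x_{i-1}-x_i-s_i)\big].\tag{9}$$

(a) The map $(y,s)\mapsto s+\psi(y-s)$ is convex and nondecreasing in both arguments. Thus each bracket in (9) is convex. Its gradient is $(1-\psi')\nabla s_i+\psi'\nabla(x_{i-1}-x_i)$. This has norm at most $2$ and Lipschitz constant at most $2+(2+\sqrt2)^2\le14$. Convexity and smoothness follow.

Given $x$, let $x'=\sum_l\mathrm{clip}(x_l)v_l$, where clipping is to $[0,6N]$. Clipping a minimizer $t$ in the same way shows that $r_i^N(x')\le r_i^N(x)$. Moreover, $(x'_{i-1}-x'_i)_+\le(x_{i-1}-x_i)_+$. For $s\ge0$, the value of $\psi(y-s)$ depends on $y$ only through $y_+$. Hence $F_N(x')\le F_N(x)$, and the minimum is attained in the box $\{\sum_lt_lv_l:0\le t_l\le6N\}$.

(b) At $6N\sum_lv_l$, every $r_i^N$ is at most $2$ and every $\psi$ term vanishes. Thus $\min F_N\le4N$. Since $\psi(s)\ge s-1/2$, equation (9) gives
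$$F_N(x)\ge r_N^N(x)+6N-x_N-N/2.$$
For $N$-blind $x$ we have $x_N\le r_N^N(x)$, so $F_N(x)\ge5N$.

(c) If $m=1$, grouping terms as in (9) shows that every $F_j$ is $(2N+1)$-Lipschitz. If $m=N$, then $r_i^j=r_i^{j-1}$ for $i\ne j$. In that case $F_j-F_{j-1}$ equals $2(r_j^j-r_j^{j-1})$ plus one $\psi$ term, so it is $8$-Lipschitz.

(d) Extend a minimizer for $r_i^j(x)$ by zeros. For $l>j$, the derivative of the square-root term in $t_l$ is zero if $v_l\perp\mathcal V_i$. Otherwise $\mathcal V_i=\mathcal V_l$, and its absolute value is $|x_l|/\sqrt{1+\|e\|^2}\le\delta$ by (7). The extended vector is therefore optimal for $r_i^N(x)$. Hence $r_i^N$ and $r_i^j$ have the same value and gradient at $x$.

By (7), we also have $|x_l|\le r_l^N(x)/2$ for all $l\ge j$. Every $\psi$ term with index $i>j$ thus has a negative argument and contributes nothing to the gradient. $\square$
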